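# Cascaded Imputation: The Cost of Approaching the Breakdown Point in Byzantine-robust Federated Learning with Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $(\zeta,B)$-heterogeneity, no algorithm tolerates a Byzantine ratio $\delta\ge 1/(2+B^2)$. The guarantee for DeMoA under partial participation stops well short of this threshold. We determine how the convergence rate depends on the margin $\lambda=1-(2+B^2)\delta$. First, we prove that a small margin slows down every algorithm: the optimization, gradient-noise and client-sampling terms are each multiplied by $(1-2\delta)/\lambda$, even when there is no error floor. Second, we introduce *cascaded imputation*, in which the server predicts the gradients of absent clients from those of sampled clients. The resulting algorithm, CIMA, converges for every $\lambda>0$ and every participation rate, to within a factor $1+\varepsilon$ of the exact error floor. For $B\ge1$ and $\lambda\le1/2$, after a burn-in, it matches all three terms of the lower bound up to logarithms.

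## 1 Introduction

In federated learning (FL), a server trains a model from gradients computed by many clients. Only some clients are available in each round, and some may be Byzantine, meaning that they send arbitrary messages. These two difficulties interact, since a small sample can consist mostly of Byzantine clients.

Otsuka, Takezawa and Yamada (2025) handle such rounds by aggregating cached momentum from all $n$ clients. Their algorithm, DeMoA, converges for every participation rate $p$. Its guarantee requires $\delta<1/(60cB^2)$, where $c$ is the constant of the aggregator, whereas the known impossibility result only excludes $\delta\ge1/(2+B^2)$ (Allouah et al., 2023b). Two vanishing terms in its rate also do not improve with $n$.

This paper asks what rate is possible when $\delta$ is close to the breakdown point and few clients are sampled.

**Our Contributions.**

- We prove a lower bound for all randomized algorithms. It shows that the margin controls the speed of convergence as well as the error floor (Theorem 3.2).
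- We introduce cascaded imputation, which prevents client sampling from costing a second factor $1/\lambda$.
- We analyze the resulting algorithm under the assumptions used for DeMoA (Theorem 3.1). Near the breakdown point, the two theorems determine the minimax rate up to logarithms after a burn-in.

## 2 Preliminary

**Notations.** The honest clients form an unknown set $\mathcal G\subseteq[n]$ of size $G$. There are $b=n-G=\delta n\ge1$ Byzantine clients. An *array* is a matrix $y\in\mathbb R^{n\times d}$ with one row $y_i$ per client. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\circ$ for the entrywise product, and $\operatorname{clip}_\tau$ for projection onto the ball of radius $\tau$. The letter $C$ denotes absolute constants.

**Assumptions.** Let $f=\frac1G\sum_{i\in\mathcal G}f_i$. As in Otsuka et al. (2025), the individual $f_i$ need not have Lipschitz gradients.

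**Assumption 2.1 (Smoothness).** The function $f$ is $L$-smooth and $f(x^0)-\min f\le F^0$, where $L,F^0>0$.

**Assumption 2.2 (Noise).** Honest stochastic gradients are unbiased and have variance at most $\sigma^2$. Their samples are independent across clients and rounds, and independent of participation.

**Assumption 2.3 ($(\zeta,B)$-heterogeneity).** For all $x$,
$$\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2+B^2\|\nabla f(x)\|^2.$$

**Problem Definition.** In each of $T$ rounds, every client is sampled independently with probability $p$. The server sends a point to each sampled client, and an honest client returns one stochastic gradient there. Sampled Byzantine clients reply arbitrarily, knowing the whole past and the current honest replies. The server knows the problem parameters and outputs $\hat x$. Its error is $\mathbb E\|\nabla f(\hat x)\|^2$.

### 2.1 Background: The Breakdown Point

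Throughout, we assume $\lambda>0$, where
$$\lambda=1-(2+B^2)\delta,\qquad \lambda'=\frac{\lambda}{1-\delta}\in[\lambda,1],\qquad \mathcal E_\star=\frac{\delta\zeta^2}{\lambda}.$$
Allouah et al. (2023b) showed that $\lambda>0$ is necessary and that an error of $\mathcal E_\star/4$ is unavoidable. Assumption 2.3 is equivalent to
$$b\sum_{i\in\mathcal G}\|\nabla f_i(x)/G\|^2\le\lambda'\mathcal E_\star+(1-\lambda')\|\nabla f(x)\|^2.\tag{1}$$

### 2.2 Background: The Guarantee for DeMoA

Keeping only the floor and the terms involving $LF^0$, the main theorem of Otsuka et al. (2025) bounds the error by
$$O\left(c\delta\zeta^2+\sqrt{\frac{LF^0(\sigma^2+(1-p)\zeta^2)}{pnT}}+\sqrt{\frac{c\delta LF^0\sigma^2}{pT}}+\frac{\Gamma_0LF^0}{pT}\right),\tag{2}$$
with a problem-dependent factor $\Gamma_0\ge1$. It assumes full participation in the first round.

### 2.3 Failure of the Standard Analysis near the Breakdown Point

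Suppose the squared aggregation error is at most the left side of (1). Above the floor, a gradient step then decreases $f$ by about $\lambda\|\nabla f\|^2/L$.

Now suppose each client supplies only $q\ll1$ samples per step on average. Sampling adds variance of order $\|\nabla f\|^2/(qb)$. To absorb it, the standard analysis needs $qb\gtrsim1/\lambda$, so the round complexity grows like $1/\lambda^2$. Cached gradients do not repair this argument, because a local gradient may change abruptly between steps.

## 3 Proposed Method

### 3.1 Main Idea: Cascaded Imputation

The server maintains a relaxed second-moment matrix for the indicator of the Byzantine set. It lies in the convex set
$$\mathcal X=\{X=X^\top:\ X\succeq\pi\pi^\top\text{ for }\pi=\operatorname{diag}X,\ \operatorname{tr}X\le b\}.$$
For $X\in\mathcal X$, write $w=\mathbf 1-\pi$, $W=\operatorname{Diag}(w)$ and $\Sigma=X-\pi\pi^\top$. Primed symbols refer to a second matrix $X'$. Let $\bar b=(1+\eta)b$ for a small $\eta>0$.

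Take two arrays $y^-$ and $y$, collected one after the other at the same model. From the first, the server predicts every client's gradient by
$$z=W^{-1}\Sigma y^-/\bar b.$$
It aggregates the second as $y^\top w$. With $\Delta=y-y^-$, it scores each $X'\in\mathcal X$ by
$$\begin{aligned}\Pi[X,y^-,y](X')={}&\langle\Sigma',yy^\top\rangle+\|y^\top(w'-w)\|^2-\bar b\sum_iw_i'\big(2\langle y_i,z_i\rangle-\|z_i\|^2\big)\\&-4\big\langle(\Sigma'+w'w'^\top)\circ X,\Delta\Delta^\top\big\rangle.\end{aligned}\tag{3}$$
This is affine in $X'$, because the terms quadratic in $\pi'$ cancel.

**Intuition behind the principle.** Evaluate (3) at the true Byzantine set, and suppose the honest rows of both arrays equal $a_i$. The score is then
$$\Big\|y^\top w-\sum_{\mathcal G}a_i\Big\|^2+\bar b\sum_{\mathcal G}\|z_i-a_i\|^2-\bar b\sum_{\mathcal G}\|a_i\|^2.$$
Online learning keeps its cumulative value small. The aggregation error and the prediction error therefore share the budget in (1). If the adversary nearly exhausts this budget, the predictions must be accurate.

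Using $z$ as a control variate then removes most of the sampling variance. Since $z$ is itself computed from sampled data, we repeat the procedure $O(\log(1/\eta))$ times at each model. The last term of (3) penalizes inconsistency between consecutive batches.

### 3.2 Algorithm: CIMA

The server updates $X$ using the regularizer
$$\Phi(X)=\operatorname{tr}\phi(\Sigma)-\sum_i\log w_i,\qquad\phi(s)=s\log(s/b)-2s.$$
Appendix A specifies all parameters and a coarse upper estimate $\hat S(x)$ of $\|\nabla f(x)\|$.

**Algorithm 1: one run of CIMA (Cascaded IMputation Aggregation).**

Set $x^1=x^0$ and give every client charge zero. For epochs $t=1,\dots,N$:

1. **Scale.** If $t\equiv1\pmod Q$, set $\tilde x=x^t$ and compute $\hat S(\tilde x)$. In every epoch, set $\alpha_t=\min\{1,M/(\hat S(\tilde x)+L\|x^t-\tilde x\|)\}$.
2. **Weights.** Choose $X_t\in\arg\max_{X\in\mathcal X}\{\gamma\sum_{s<t}\Pi_s(X)-\Phi(X)\}$, with associated $w,W,\Sigma$.
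3. **Cascade.** Set $y^{-1}=0$. For $j=0,\dots,J$:
   - Set $z^j=W^{-1}\Sigma y^{j-1}/\bar b$.
   - For this level, mute the banned clients and those with $\|z_i^j\|>\rho$. If $\sum_{\text{unmuted }i}\|z_i^j\|^2>2b\rho^2$, mute everyone.
   - Spend $m$ rounds at $x^t$. Set $y_i^j=0$ for muted clients. For the others, set
   $$y_i^j=z_i^j+\frac1{pm}\sum_{\text{replies }g\text{ of }i}\big(\operatorname{clip}_\tau(\alpha_tg/G)-z_i^j\big).$$
4. **Keep.** If $\|y^j\|\le\Gamma$ for all $j$, set $u_t=\sum_{j=1}^J\omega_j(y^j)^\top w$ and $\Pi_t=\sum_{j=1}^J\omega_j\Pi[X_t,y^{j-1},y^j]$.
5. **Skip.** Otherwise set $u_t=0$ and $\Pi_t=0$. For the first $j$ with $\|y^j\|>\Gamma$, add $\|y_i^j\|^2/\|y^j\|^2$ to the charge of each client $i$. Ban clients whose charge has reached $\eta^{14}N/b$.
6. **Update.** Set $x^{t+1}=x^t-\alpha_tu_t/(2L)$.

An epoch is *regular* if it is kept and $\alpha_t=1$. A run is *accepted* if it has at least $(1-2\eta)N$ regular epochs. CIMA makes up to $\ell$ runs and returns $x^t$ for a uniformly chosen regular epoch of the first accepted run. If no run is accepted, it returns $x^0$.

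**Communication efficiency.** Clients keep no state and send one stochastic gradient when sampled. No round needs full participation.

### 3.3 Theoretical Analysis

#### 3.3.1 Main Result

The proofs are in Appendices B and C.

**Theorem 3.1.** There is an absolute constant $C$ such that the following holds under Assumptions 2.1–2.3. Let $\delta<1/(2+B^2)$ and $\varepsilon\in(0,1]$, and put
$$\iota=\log\frac{nT}{\varepsilon\lambda},\qquad K_0=C\iota^4(\varepsilon\lambda)^{-32}.$$
If $pT\ge K_0$, then CIMA uses at most $T$ rounds and satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2\le(1+\varepsilon)\frac{\delta\zeta^2}{\lambda}+\frac C\lambda\left[\iota\sqrt{\frac{LF^0\sigma^2}{pnT}}+\frac{\iota^2LF^0}{T}\Big(1+\frac1{p\delta n}\Big)+\frac{K_0\delta\sigma^2}{pT}\right].$$

**Theorem 3.2.** There is an absolute constant $c_1>0$ such that the following holds. For all parameters with $\delta<1/(2+B^2)$ and all $T\ge1$, there is a dimension in which every randomized algorithm has, on some instance satisfying Assumptions 2.1–2.3,
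$$\mathbb E\|\nabla f(\hat x)\|^2\ge\min\Big\{\frac{\delta\zeta^2}{\lambda},LF^0\Big\}+c_1\min\left\{LF^0,\ \frac{1-2\delta}{\lambda}\left[\sqrt{\frac{LF^0\sigma^2}{pnT}}+\frac{LF^0}{T}\Big(1+\frac{1+B^2}{pn}\Big)\right]\right\}.$$

#### 3.3.2 Discussion

**Comparison to prior works.** Fix $\lambda$ and $\varepsilon$, and ignore logarithms. Theorem 3.1 improves (2) in four ways.

- The floor $O(c\delta\zeta^2)$ becomes $1+\varepsilon$ times the exact minimax floor.
- The $T^{-1/2}$ term involving $\zeta$ disappears.
- The term $\sqrt{c\delta LF^0\sigma^2/(pT)}$ becomes $\delta\sigma^2/(pT)$.
- The term $LF^0/(pT)$ shrinks by a factor of order $\min\{1/p,\delta n\}$.

**Condition on $\delta$.** Theorem 3.1 covers every ratio below the breakdown point. If $B\ge1$ and $\lambda\le1/2$, then $1-2\delta\ge1/3$ and $1/\delta\le4(1+B^2)$. In this range, all three terms involving $LF^0$ match Theorem 3.2 up to logarithms, uniformly as $\lambda\to0$.

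**Overparameterization does not remove the slowdown.**

**Corollary 3.3.** Let $\zeta=0$, $B\ge1$, $\lambda\le1/2$ and $\varepsilon=1$. If $pT\ge K_0^2\big(1+\delta^2n\sigma^2/(LF^0)\big)$, then the minimax error over all dimensions is, up to a factor $O(\iota^2)$,
$$\frac1\lambda\left[\sqrt{\frac{LF^0\sigma^2}{pnT}}+\frac{LF^0}{T}\Big(1+\frac{1+B^2}{pn}\Big)\right].$$

Indeed, the condition makes the last bracketed term in Theorem 3.1 at most the first. Since $\delta n\ge1$ and $1+B^2\le n$, it also makes the displayed quantity $O(LF^0)$.

**Limitations.** The burn-in $K_0$ is very large, and we do not claim that it or the term containing it is optimal. The two bounds separate as $\delta\to1/2$, and their sampling terms separate when $\delta\ll1/(2+B^2)$. The server solves a convex program over $n\times n$ matrices in each epoch, and we assume exact solutions. CIMA is a theoretical algorithm, and we report no experiments.

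## 4 Related Work

**Byzantine-robust FL with full participation.** The standard approach combines momentum with a robust aggregator (Karimireddy et al., 2021, 2022; Allouah et al., 2023a). Shi et al. (2025) prove that a $\delta\sigma^2$ contribution to the leading term is necessary for methods that see the clients only through such an aggregator. CIMA lies outside that class.

Ruan et al. (2026) and Gaucher et al. (2026) obtain upper bounds that deteriorate as $1/(1-\kappa B^2)$, where $\kappa$ is the aggregator's robustness coefficient. The lower bounds of Ruan et al. and of Allouah et al. (2023b) concern the floor rather than the speed of convergence.

**Byzantine-robust FL with partial participation.** DeMoA is the closest earlier work. Malinovsky et al. (2024) tolerate Byzantine-majority rounds by clipping gradient differences. Allouah et al. (2024) characterize sample sizes that avoid such rounds.

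**Use of history and control variates.** Alistarh et al. (2018) and Allen-Zhu et al. (2021) use client histories to obtain the noise factor $\delta^2+1/n$ for homogeneous data. Kane et al. (2023) study online robust mean estimation. SCAFFOLD (Karimireddy et al., 2020) builds control variates from old gradients. Ours come from current gradients, through a learned relation between clients.

**Origins of the tools.** Semidefinite relaxations of inlier indicators appear in Hopkins and Li (2018), and matrix entropy is used for robust estimation by Dong et al. (2019). Our regret argument follows the approachability principle of Blackwell (1956), with a logarithmic barrier as in Wei and Luo (2018). The lower bound uses the three client groups of Allouah et al. (2023b) and the hidden-chain method of Carmon et al. (2020) and Arjevani et al. (2023). We add an oscillating coordinate that turns a small chain gradient into a large error.

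## 5 Conclusion

Near the breakdown point, the margin amplifies the optimization, noise and sampling terms by the same factor $1/\lambda$. Cascaded imputation attains this dependence without smoothness of the local losses. Finding the optimal burn-in and reducing the server's computation remain open.

## A Algorithm Details

### A.1 Parameters

Fix a sufficiently large absolute constant $C_0$, and then a sufficiently small $c_0>0$. Let $\eta=c_0\varepsilon\lambda$, and let $\ell$ be the least odd integer at least $C_0\log(nT/\eta)$. Set
$$K=\ell^2\eta^{-32},\quad T'=\frac T{3\ell^2},\quad Q=\lceil\eta^{-2}\rceil,\quad J=1+\lceil\log_2(1/\eta)\rceil,\quad\omega_j=\frac{2^{j-1}}{2^J-1}.$$
The hypothesis of Theorem 3.1 gives $pT'\ge4C_0K$. Put
$$m=\max\left\{\Big\lceil\frac{C_0}{pb}\Big\rceil,\ \left\lfloor\min\left\{\sqrt{\frac{\sigma^2T'}{pnLF^0}},\frac{T'}{2Kb}\right\}\right\rfloor\right\},\qquad N=\lfloor T'/m\rfloor,$$
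and $q=pm$, $\bar q=\min\{q,1\}$, $\nu=\sigma^2/(qG)$. If $m>1$, then $m\le T'/(2Kb)$. Consequently,
$$qb\ge C_0,\qquad\bar qb\ge1,\qquad\bar qN\ge K,\qquad\text{and either }m=1\text{ or }N\ge Kb.\tag{4}$$

Define the target error
$$\mathcal E=\mathcal E_\star+\frac1\lambda\Big(\frac{LF^0}N+\nu\Big)+\frac{Kb\nu}N.$$
Substituting $m$ and $N$ gives
$$\mathcal E-\mathcal E_\star\le\frac C\lambda\left[\sqrt{\frac{LF^0\sigma^2}{pnT'}}+\frac{LF^0}{T'}\Big(1+\frac1{pb}\Big)+\frac{K\delta\sigma^2}{pT'}\right].\tag{5}$$
The remaining parameters are
$$M_0^2=\mathcal E+b\bar q\nu,\qquad M^2=\eta^{-11}M_0^2,\qquad\rho=\frac M{\eta b},\qquad\Lambda^2=\frac{b\rho^2}{\bar q},$$
$$\Gamma^2=\ell\eta^{-17}\Lambda^2,\qquad\tau=q\Lambda\sqrt{N/b},\qquad\gamma=\frac\eta{C_0\Gamma^2}.$$
Since $\Lambda^2=\eta^{-13}(\nu+\mathcal E/(b\bar q))$, (4) yields
$$\nu\le\eta\Lambda^2,\qquad\Lambda^2\le2\eta^{-13}\mathcal E,\qquad b\Lambda^2/N\le2\eta^{19}\mathcal E/\ell^2.\tag{6}$$

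### A.2 The Scale Estimate

Spend $Qm$ rounds at $x$, and let $\kappa=1-(1-p)^{Qm}$. Let $v_i$ be the average reply of client $i$ divided by $\kappa G$, or zero if $i$ was not sampled.

Put $k=\lfloor(1+2\eta)\kappa b\rfloor$. Let $\theta$ be the $(k+1)$-th largest row norm, and let $U$ be the sum of all rows except the $k$ largest. Set $S=\|U\|+k\theta$. The estimate $\hat S(x)$ is the median of $(S+M_0)/\eta$ over $\ell$ repetitions.

A run uses at most $(J+1+2\ell)Nm\le3\ell Nm$ rounds, so $\ell$ runs fit in $T$ rounds.

## B Analysis of CIMA under Heterogeneous Data

Let $h$ be the indicator vector of $\mathcal G$, and let $X^\star=(\mathbf 1-h)(\mathbf 1-h)^\top\in\mathcal X$. For an array $y$, let $y_{\mathcal G}$ be $y$ with its Byzantine rows set to zero.

### B.1 Aggregation Error

**Lemma B.1.** For every realization of a run and every $t\le N$,
$$\sum_{s\le t}\Pi_s(X^\star)\le Cb\Gamma^2\ell/\eta\le C\eta N\mathcal E.$$

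We prove this using two propositions and the quantity
$$D(X',X)=\|\Sigma'^{1/2}-\Sigma^{1/2}\|^2+\|w'-w\|^2+\sum_i\big(\sqrt{w_i'/w_i}-1\big)^2.$$

**Proposition B.2 (Curvature).** If $\Sigma\succ0$, the Bregman divergence of $\Phi$ at $X$, evaluated at $X'$, is at least $D(X',X)$.

*Proof.* The matrix $\Sigma'$ equals its linearization at $X$ minus $(w'-w)(w'-w)^\top$. Hence the divergence of $X\mapsto\operatorname{tr}\phi(\Sigma)$ is
$$\operatorname{tr}\big[\phi(\Sigma')-\phi(\Sigma)-\phi'(\Sigma)(\Sigma'-\Sigma)\big]-(w'-w)^\top\phi'(\Sigma)(w'-w).$$
Since $\phi'\le-1$ on $(0,b]$, the second part is at least $\|w'-w\|^2$.

Expand the first part in eigenbases of $\Sigma$ and $\Sigma'$. The scalar inequality $s'\log(s'/s)-s'+s\ge(\sqrt{s'}-\sqrt s)^2$ bounds it below by $\|\Sigma'^{1/2}-\Sigma^{1/2}\|^2$. For the barrier, use $r-1-\log r\ge(\sqrt r-1)^2$ with $r=w_i'/w_i$. ∎

**Proposition B.3 (One score).** If $w>0$ and $\|y^-\|,\|y\|\le\Gamma$, then for all $X'\in\mathcal X$,
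$$\Pi[X,y^-,y](X')\le C\Gamma^2D(X',X)/\eta,$$
with $C$ independent of $C_0$.

*Proof.* Write $V(y)=\langle\Sigma,yy^\top\rangle$, $V^-=V(y^-)$, $D=D(X',X)$, and
$$P=\langle(\Sigma+ww^\top)\circ X,\Delta\Delta^\top\rangle.$$

*The value at $X$.* Since $\Sigma_{ii}=\pi_iw_i$, the positive semidefinite matrix $W^{-1/2}\Sigma W^{-1/2}$ has trace at most $b$. Therefore $\Sigma W^{-1}\Sigma\preceq b\Sigma$, and
$$\bar b\sum_iw_i\|z_i\|^2\le V^-/(1+\eta).$$
Let $r,r'$ be independent Gaussian vectors with mean $\pi$ and covariance $\Sigma$. We have
$$r'-r=(\mathbf 1-r)\circ r'-(\mathbf 1-r')\circ r.$$
Taking second moments gives $2\Sigma\preceq4(\Sigma+ww^\top)\circ X$, so $V(\Delta)\le2P$. It follows that
$$\Pi(X)\le V(y)-2\langle y,\Sigma y^-\rangle+\frac{V^-}{1+\eta}-4P\le-\frac\eta2(V^-+P).\tag{7}$$

*The change from $X$ to $X'$.* Cauchy–Schwarz gives $\bar b\|z_i\|\le\sqrt{V^-/w_i}$. Also $V^-\le b\Gamma^2$. Consider the three nonnegative quantities
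$$\langle\Sigma',yy^\top\rangle+\|y^\top(w'-w)\|^2,\qquad\bar b\sum_iw_i'\|z_i\|^2,\qquad\langle\Sigma'+w'w'^\top,X\circ\Delta\Delta^\top\rangle.$$
At $X'=X$ they are at most $2V^-+4P$, $V^-$ and $P$. Moving from $X$ to $X'$ changes the square root of each by at most $2\Gamma\sqrt D$. This follows from the triangle inequality and, respectively,
$$\|y\|\le\Gamma,\qquad\bar bw_i\|z_i\|^2\le\Gamma^2,\qquad\operatorname{tr}(X\circ\Delta\Delta^\top)\le4\Gamma^2.$$

For the remaining term of (3), use $|w_i'-w_i|/\sqrt{w_i}\le2|\sqrt{w_i'/w_i}-1|$ to obtain
$$2\bar b\sum_i|w_i'-w_i|\,\|y_i\|\|z_i\|\le4\Gamma\sqrt{V^-D}.$$
Thus $\Pi(X')-\Pi(X)\le C\Gamma\sqrt{(V^-+P)D}+C\Gamma^2D$. Add (7) and apply Young's inequality. ∎

*Proof of Lemma B.1.* Let $U_t=\gamma\sum_{s<t}\Pi_s-\Phi$. Its maximizer has $w>0$ because of the barrier. It also has $\Sigma\succ0$. Otherwise, moving toward $\mathrm{Id}/(2n)\in\mathcal X$, whose covariance is positive definite, would decrease $\Phi$ with infinite slope.

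First-order optimality and Proposition B.2 give $U_t(X')\le U_t(X_t)-D(X',X_t)$. Proposition B.3 gives $\gamma\Pi_t(X')\le D(X',X_t)$. Hence
$$\max U_{t+1}\le\max U_t\le\max(-\Phi)\le b(3+\log n).$$
Evaluate $U_{t+1}$ at $(1-\frac1{2N})X^\star$, where $\Phi\le b\log(2N)$. Each $\Pi_s$ is affine, and (3) gives $\Pi_s(0)\ge-18b\Gamma^2$. This proves the first inequality. The second follows from (6). ∎

We also have $\Pi_s(X^\star)\ge-18b\Gamma^2$. Together with Lemma B.1, this shows that these scores are bounded random variables.

### B.2 Accuracy of the Scale Estimate

**Lemma B.4.** Conditionally on the past, with probability at least $1-(2/3)^\ell$,
$$\|\nabla f(x)\|\le\hat S(x)\le\eta^{-2}(\|\nabla f(x)\|+M_0).\tag{8}$$

*Proof.* Consider one repetition. Let $q'=Qq$, and let $A^2$ be the left side of (1). Then $A\le M_0+(1-\lambda/2)\|\nabla f\|$. We have
$$\min\{q',1\}/2\le\kappa\le Q\bar q,\qquad(1-\kappa)/\kappa\le1/q'.$$
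A client's number of replies $r$ satisfies $\mathbb E[\mathbf 1_{r>0}/r]\le\min\{\kappa,2/q'\}$. The honest rows are independent, with means $\nabla f_i/G$, and these bounds give
$$\kappa b\,\mathbb E\|v_{\mathcal G}\|^2\le A^2+8M_0^2,\qquad s_0^2:=\sum_{\mathcal G}\mathbb E\|v_i-\mathbb Ev_i\|^2\le\frac{\eta^2A^2}{C_0}+8M_0^2.$$

Let $\mathrm{top}$ be the sum of the $k$ largest row norms of $v_{\mathcal G}$. For every $a>0$,
$$\mathrm{top}\le ka+\sum_{\mathcal G}(\|v_i\|-a)_+.$$
The right side has variance at most $s_0^2$ and mean at most $ka+\mathbb E\|v_{\mathcal G}\|^2/(4a)$. Optimize $a$ and apply the inequalities of Chebyshev and Markov. With probability at least $0.9$, all of the following hold:

- At most $(1+\eta)\kappa b$ Byzantine clients are sampled.
- $\|v^\top h-\nabla f\|\le\eta A+CM_0$.
- $\mathrm{top}\le(1+2\eta)A+CM_0$.
- $\kappa b\|v_{\mathcal G}\|^2\le100(A^2+8M_0^2)$.

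On this event, $\|v^\top h-U\|\le\mathrm{top}+k\theta$. Therefore $\|\nabla f\|\le S+(1+3\eta)A+CM_0$, which gives
$$\|\nabla f\|\le\frac4\lambda(S+CM_0)\le\frac{S+M_0}\eta.$$
At least $\eta\kappa b$ of the largest $k+1$ rows are honest, so $k\theta\le2\sqrt{\kappa b/\eta}\,\|v_{\mathcal G}\|$. Hence
$$S\le\|v^\top h\|+\mathrm{top}+2k\theta\le C\eta^{-1/2}(\|\nabla f\|+M_0).$$
Thus $(S+M_0)/\eta$ satisfies both bounds in (8). The event depends only on participation and honest noise, so it is independent across repetitions. The median fails with probability at most $2^\ell(0.1)^{\ell/2}\le(2/3)^\ell$. ∎

### B.3 Error Analysis

Let $\mathcal F_t$ be the history just before step 3 of epoch $t$. Let $\vartheta$ be the first epoch in which, by that moment, some estimate has violated (8) or the total honest charge exceeds $\eta^{16}N$. Set $\vartheta=N+1$ if there is no such epoch.

Write $\mu_t=\alpha_t\nabla f(x^t)$, and let $I_t$ indicate that epoch $t$ is kept. For $t<\vartheta$, we have $\|\mu_t\|\le M$, and at most $\eta^2b$ honest clients are banned.

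**Lemma B.5 (One epoch).** Let $\Psi_t(u)=2\langle u,\mu_t\rangle-\frac34\|u\|^2$ and $\varpi_t=\mathbb P(I_t=0\mid\mathcal F_t)$. On $\{t<\vartheta\}$,
$$\mathbb E[\Pi_t(X^\star)+\Psi_t(u_t)\mid\mathcal F_t]\ge(1-\varpi_t)(\lambda'-C\eta)\|\mu_t\|^2-\lambda'\mathcal E_\star-C(\eta\mathcal E+\nu+\varpi_t\Lambda^2).$$
Moreover, $\mathbb E[\|y^j_{\mathcal G}\|^2\mid\mathcal F_t]\le7\Lambda^2$ for every $j$.

*Proof.* Condition on $\mathcal F_t$ and drop the index $t$. Put $\Omega=\|\mu\|^2+\mathcal E$, so that $\Omega\le2M^2=2\eta^2b^2\rho^2$. The constants in this proof do not depend on $C_0$.

*Step 1: clipping.* For honest $i$, let $a_i^\circ=\alpha\nabla f_i/G$, and let $a_i$ be the mean of a scaled and clipped reply. Set the Byzantine rows of both arrays to zero. Let $s=\sigma/G$, so $Gs^2=q\nu$. Clipping is 1-Lipschitz, so a scaled and clipped reply has variance at most $s^2$. Also
$$\|a_i-a_i^\circ\|\le(\|a_i^\circ\|^2+s^2)/\tau,\qquad\|a_i\|\le\|a_i^\circ\|+s.$$
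By (1), $b\|a^\circ\|^2\le\min\{\Omega,M^2\}$. Using (6),
$$\|a^\top\mathbf 1-\mu\|\le(M^2/b+q\nu)/\tau\le\Lambda\sqrt{b/N}\le\eta\sqrt{\mathcal E}.\tag{9}$$
The two row bounds together give $\|a_i\|\le(1+\sqrt{s/\tau})\|a_i^\circ\|+s^2/\tau$. Since $s^2/\tau^2\le1/(qN)\le\eta^4$, we obtain $\sqrt b\|a\|\le(1+\eta)\sqrt b\|a^\circ\|+\eta\sqrt{\mathcal E}$. Therefore
$$b\|a\|^2\le\lambda'\mathcal E_\star+(1-\lambda')\|\mu\|^2+C\eta\Omega\le2\Omega.\tag{10}$$

*Step 2: muting.* Let $a^j$ be $a$ with the rows muted at level $j$ set to zero. Define
$$R_j=b\|z^j_{\mathcal G}-a^j\|^2,\qquad D_j=\|(a^j)^\top\mathbf 1-\mu\|^2+\langle X,(a-a^j)(a-a^j)^\top\rangle.$$
We claim that
$$D_j\le C\eta^2(\Omega+R_j).\tag{11}$$
Suppose the rule that mutes everyone is not triggered. The number of muted honest clients is then some $k_j\le\eta^2b+R_j/(b\rho^2)$. By (9), $D_j\le2\eta^2\mathcal E+3k_j\|a\|^2$, and (10) gives the claim.

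Suppose the rule is triggered. Byzantine rows account for at most $b\rho^2$ of the triggering sum, so $R_j\ge b^2\rho^2$. Then $D_j\le3\Omega\le6\eta^2R_j$.

*Step 3: noise.* Let $e^j=y^j_{\mathcal G}-a^j$, and let $\mathbb E_j$ condition on the history before batch $j$. Under this conditioning, the rows of $e^j$ are independent and centered. They vanish except at unmuted honest clients, where
$$\mathbb E_j\|e_i^j\|^2\le\nu/G+\|a_i-z_i^j\|^2/q.\tag{12}$$
By the muting rule and (10), the sum of $\|a_i-z_i^j\|^2$ over those clients is at most $5b\rho^2$. Thus
$$\mathbb E_j\|e^j\|^2\le\nu+\min\{R_j/(qb),5\Lambda^2\}.$$
Since $\|a\|^2\le\Lambda^2$, this proves the second assertion of the lemma.

Put $\Xi_j=\|(e^j)^\top\mathbf 1\|^2+\langle X,e^j(e^j)^\top\rangle$. As $X_{ii}\le1$, we have $\mathbb E_j\Xi_j\le2\mathbb E_j\|e^j\|^2$. Hence
$$\mathbb E\Xi_j\le2\nu+\frac2{qb}\mathbb E[IR_j]+10\varpi\Lambda^2.\tag{13}$$

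*Step 4: a pathwise inequality.* Fix $j\ge1$. Let $u^j=(y^j)^\top w$ and $r=(y^j)^\top h-\mu$. Completing the square in $u^j$ gives
$$\|(y^j)^\top h-u^j\|^2+\Psi(u^j)\ge\|\mu\|^2+2\langle\mu,r\rangle-3\|r\|^2.$$
Here $r=((a^j)^\top\mathbf 1-\mu)+(e^j)^\top\mathbf 1$. Its first summand contributes at least $-\eta\|\mu\|^2-D_j/\eta$ to $2\langle\mu,r\rangle$. For honest $i$,
$$2\langle y_i^j,z_i^j\rangle-\|z_i^j\|^2=\|a_i^j\|^2-\|z_i^j-a_i^j\|^2+2\langle e_i^j,z_i^j\rangle.$$
At $X^\star$, the last term of (3) is at least $-16(D_j+D_{j-1}+\Xi_j+\Xi_{j-1})$. Combining these facts with (10) and (11),
$$\begin{aligned}\Pi[X,y^{j-1},y^j](X^\star)+\Psi(u^j)\ge{}&\lambda'(\|\mu\|^2-\mathcal E_\star)+R_j+Z_j\\&-C\eta(\Omega+R_j+R_{j-1})-C(\Xi_j+\Xi_{j-1}),\end{aligned}\tag{14}$$
where $Z_j=2\sum_i\langle e_i^j,\mu-\bar bz_i^j\rangle$.

*Step 5: bias from skipping.* Although $\mathbb E_jZ_j=0$, the adversary may correlate $I$ with $Z_j$. On unmuted rows, $\|\mu-\bar bz_i^j\|\le2b\rho$. Moreover, $b\|z^j_{\mathcal G}\|^2\le2R_j+4\Omega$. By (12) and (6),
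$$\mathbb E_jZ_j^2\le C\nu(\Omega+R_j)+C\frac{b\rho^2}qR_j\le C\Lambda^2(\eta\Omega+R_j).$$
Cauchy–Schwarz for the conditional covariance gives
$$|\mathbb E_j[IZ_j]|\le\sqrt{\mathbb E_j[I]\,\mathbb E_j[1-I]\,\mathbb E_jZ_j^2}\le\tfrac14\mathbb E_j[I(\eta\Omega+R_j)]+C\Lambda^2\mathbb E_j[1-I].\tag{15}$$

*Step 6: summing the cascade.* Multiply (14) by $I\omega_j$, sum over $j$, and apply (13) and (15). With $\omega_{J+1}=0$, the coefficient of $\mathbb E[IR_j]$ for $j\ge1$ is at least
$$\tfrac34\omega_j-C\Big(\eta+\frac1{qb}\Big)(\omega_j+\omega_{j+1}).$$
This is nonnegative because $\omega_{j+1}\le2\omega_j$ and $qb\ge C_0$. The contribution of $R_0$ is at least $-C\eta\Omega\,\mathbb EI$, since $R_0\le2\Omega$ and $\omega_1\le\eta$. Finally, concavity gives $\Psi(u_t)\ge I\sum_j\omega_j\Psi(u^j)$. ∎

**Lemma B.6 (Few skips).** At most $3\eta^{14}N$ epochs before $\vartheta$ are skipped, and $\mathbb P(\vartheta\le N)\le\eta/(nT)^4$.

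*Proof.* One skip charges any client at most $\eta^{14}N/b$. This is immediate if $N\ge Kb$. Otherwise $m=1$ by (4). Then $\rho\le\tau$, and every row has norm at most $3\tau/p$. The charge is therefore at most $9\Lambda^2N/(b\Gamma^2)\le\eta^{14}N/b$.

Banned clients receive no further charge, so the total Byzantine charge is at most $2\eta^{14}N$. The honest charge from epochs before $\vartheta$ is at most $\eta^{16}N+1$. Each skip distributes charge one, which proves the first claim.

The honest charge in an epoch $t<\vartheta$ lies in $[0,1]$. By Lemma B.5, its conditional mean is at most $7(J+1)\Lambda^2/\Gamma^2\le7\eta^{17}$. Using $e^x\le1+2x$ on $[0,1]$ and Markov's inequality, the total exceeds $14\eta^{17}N+\ell\le\eta^{16}N$ with probability at most $e^{-\ell}$. Lemma B.4 and a union bound give
$$\mathbb P(\vartheta\le N)\le e^{-\ell}+N(2/3)^\ell\le\eta/(nT)^4.\qquad∎$$

### B.4 Final Bound

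*Proof of Theorem 3.1.* Smoothness and $\alpha_t\le1$ give
$$4L\big(f(x^t)-f(x^{t+1})\big)\ge\Psi_t(u_t)+\tfrac14\|u_t\|^2.$$
Let $A_1=\sum_{t<\vartheta}I_t\|\mu_t\|^2$ and $A_2=\sum_{t<\vartheta}\|u_t\|^2$. The event $\{t<\vartheta\}$ belongs to $\mathcal F_t$. Summing and applying Lemmas B.1, B.5 and B.6, together with (6), yields
$$(\lambda'-C\eta)\mathbb EA_1+\tfrac14\mathbb EA_2\le4LF^0+N(\lambda'\mathcal E_\star+C\nu+C\eta\mathcal E).$$
Since $\eta=c_0\varepsilon\lambda$,
$$\mathbb EA_1/N\le(1+\varepsilon/4)\mathcal E_\star+C(\mathcal E-\mathcal E_\star),\qquad\mathbb E[A_1+A_2]\le CN\mathcal E.\tag{16}$$

*Acceptance.* Suppose $\vartheta=N+1$. Let $d_t=L\|x^t-\tilde x\|$, so that $\sum_td_t^2\le Q^2A_2/4$. If $\alpha_t<1$, then (8) implies
$$M=\alpha_t(\hat S(\tilde x)+d_t)\le\eta^{-2}(\|\mu_t\|+2d_t+M_0).$$
Hence $\|\mu_t\|^2+d_t^2\ge\eta^4M^2/20$. The number of kept epochs with $\alpha_t<1$ is therefore at most $C\eta^3(A_1+A_2)/\mathcal E$. By (16), this bound exceeds $\eta N$ with probability at most $C\eta^2$. Together with Lemma B.6, this shows that a run is rejected with probability at most $\eta$.

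*The exceptional event.* We always have $\|u_t\|\le\sqrt n\,\Gamma$ and $\|\nabla f(x^0)\|^2\le2LF^0$. Both $\Gamma^2$ and $LF^0$ are at most $N\mathcal E$. Thus every iterate satisfies $\|\nabla f(x^t)\|^2\le(nT)^4\mathcal E$. The event $\vartheta\le N$ contributes at most $\eta\mathcal E$ to the error of a run.

*Combining runs.* All these estimates hold conditionally on earlier runs, and the expected number of runs is at most $1/(1-\eta)$. In regular epochs, $\mu_t=\nabla f(x^t)$. Therefore
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac1{1-\eta}\left[\frac{(1+\varepsilon/4)\mathcal E_\star+C(\mathcal E-\mathcal E_\star)}{1-2\eta}+\eta\mathcal E\right]+2\eta^\ell LF^0.$$
This is at most $(1+\varepsilon)\mathcal E_\star+C(\mathcal E-\mathcal E_\star)$, and (5) completes the proof. ∎

## C Analysis of the Lower Bound

Auxiliary symbols are local to this appendix. Translate so that $x^0=0$, and put
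$$\varrho=\frac b{n-2b},\qquad\kappa=1-\varrho B^2=\frac\lambda{1-2\delta}\in(0,1].$$

### C.1 A Hidden Chain

Let $x=(x_1,\dots,x_N)\in(\mathbb R^D)^N$, where $N$ is chosen below and $D=4N(nT+1)$. Draw independent uniform standard basis vectors $v_1,\dots,v_N\in\mathbb R^D$, and put $r_j=\|x_j-v_j\|$. Fix three smooth nonincreasing functions of $r_j^2$ as follows:

- $\gamma_j=1$ for $r_j\le1/4$, and $\gamma_j=0$ for $r_j\ge1/3$.
- $\tilde\gamma_j=1$ for $r_j\le1/3$, and $\tilde\gamma_j=0$ for $r_j\ge1/2$.
- $P_j=18-r_j^2$ for $r_j\le4$, and $P_j=1$ for $r_j\ge5$.

Set $\gamma_0=P_{N+1}=1$. Let $\chi\ge0$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define
$$H=\sum_{j=1}^N(\|x_j\|-2)_+^2-\sum_{j=1}^{N+1}\gamma_{j-1}P_j,\qquad\psi=1-\frac1N\sum_{j=1}^N\gamma_j,$$
$$R=\sum_{j=1}^N\chi\Big(\sum_{k\ge j}\tilde\gamma_k^2\Big)\gamma_{j-1}P_j.$$

**Lemma C.1.** The function $H$ is $C$-smooth and $H(0)-\min H\le CN$. Moreover, for an absolute constant $C_1$,
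$$\|\nabla\psi\|\le\|\nabla H\|/N,\qquad\psi>0\Rightarrow\|\nabla H\|\ge\tfrac12,\qquad\|\nabla R\|\le C_1\min\{1,\|\nabla H\|\}.$$

*Proof.* Each summand of $H$ is $C$-smooth, and each block appears in at most three summands. The subtracted terms are bounded. This gives the first sentence.

With derivatives taken in $r_j^2$,
$$\nabla_jH=2(\|x_j\|-2)_+\frac{x_j}{\|x_j\|}+2\big(\gamma_{j-1}|P_j'|+|\gamma_j'|P_{j+1}\big)(x_j-v_j).$$
The two vectors have nonnegative inner product. Since $P_{j+1}\ge1$, we get $\|\nabla_jH\|\ge\|\nabla\gamma_j\|$, which bounds $\nabla\psi$.

If $\psi>0$, take the first $j$ with $\gamma_j<1$. Then $\gamma_{j-1}=1$ and $r_j>1/4$. If $r_j\le4$, the second vector has norm at least $1/2$. Otherwise the first has norm at least $2$.

At most one summand of $R$ has nonzero gradient, namely the first whose $\chi$-factor is positive. Earlier factors vanish together with their gradients, and later summands vanish locally. The gradient of this summand is bounded, because $\sum_{k\ge j}\tilde\gamma_k^2<1$ and the blocks are orthogonal. If $\psi=0$, then $R$ vanishes locally. ∎

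### C.2 Amplifying the Gradient

Add a scalar coordinate $y$. If $\kappa>1/2$, let $\phi^\pm=0$. Otherwise put $A=\min\{N,1/\kappa\}/64$ and
$$\phi^+(y)=A\sin(y/\sqrt A),\qquad\phi^-(y)=A\cos(y/\sqrt A).$$
Define $H^\pm=H+\psi\phi^\pm$.

**Lemma C.2.** For an absolute constant $C_2\ge C_1$, both $H^\pm$ are $C_2$-smooth, attain their minima, and have initial gap at most $C_2N$. Everywhere,
$$2\|\phi^\pm\nabla\psi\|^2+(\partial_yH^\pm)^2\le(1-\kappa)\big(\|\nabla H^\pm\|^2-\tfrac14\|\nabla H\|^2\big).\tag{17}$$
Where $\psi\ge1/2$,
$$\|\nabla H^+\|^2+\|\nabla H^-\|^2\ge\min\{N,1/\kappa\}/256.\tag{18}$$

*Proof.* Smoothness follows from $A\le N$, $\|\nabla\psi\|\le C/\sqrt N$ and $\|\nabla^2\psi\|_{\rm op}\le C/N$. The functions are coercive in $x$ and periodic in $y$, and $|\psi\phi^\pm|\le N$. This gives the first sentence.

If $\kappa>1/2$, both inequalities follow directly from Lemma C.1. Otherwise that lemma gives
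$$\|\phi^\pm\nabla\psi\|\le\tfrac1{64}\|\nabla H\|,\qquad\|\nabla_xH^\pm\|^2\ge\tfrac34\|\nabla H\|^2,\qquad\kappa(\partial_yH^\pm)^2\le\tfrac1{16}\|\nabla H\|^2.$$
These imply (17), because $1-\kappa\ge1/2$. The identity $(\partial_yH^+)^2+(\partial_yH^-)^2=A\psi^2$ gives (18). ∎

### C.3 Final Bound

*Proof of Theorem 3.2.* Let $g^2=LF^0/(2C_2^2N)$. For any function $U$ above, write
$$\tilde U(\cdot)=\frac{C_2g^2}L\,U\Big(\frac{L}{C_2g}\,\cdot\Big).$$
This multiplies gradients by $g$. Add a last scalar coordinate $z$, put $e^2=\min\{\mathcal E_\star,LF^0\}$, and define
$$f^\pm=\tilde H^\pm+\tfrac L2z^2\pm ez,\qquad f^\circ=\tilde H+\tfrac{\kappa L}2z^2.$$
Both $f^\pm$ satisfy Assumption 2.1. By convexity of the square and $\kappa\mathcal E_\star=\varrho\zeta^2$,
$$(\partial_zf^\pm-\partial_zf^\circ)^2\le\varrho\zeta^2+(1-\kappa)(\partial_zf^\pm)^2.\tag{19}$$

*Clients.* Split the clients into groups $\mathcal P^+$ and $\mathcal P^-$ of size $b$ and a common group of size $n-2b$. Common clients have base loss $f^\circ$. Clients in $\mathcal P^\pm$ have base loss $f^\circ+\frac Gb(f^\pm-f^\circ)$. The sample loss of client $i$ is its base loss plus $(1-\xi_i)\tilde R$, with one of two choices for $\xi_i$.

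**(a)** Draw $\xi_i\sim\operatorname{Ber}(\theta)/\theta$ afresh, where $\theta=\min\{1,LF^0/(N\sigma^2)\}$. The variance is at most $C_1^2g^2(1-\theta)/\theta\le\sigma^2$.

**(b)** Set $\xi_i=G/k$ on a fixed set of $k=\lceil8C_1^2G/B^2\rceil$ common clients, and $\xi_i=0$ elsewhere. We use this choice only when $B$ exceeds a large absolute constant. Since $B^2\le n$, we then have $k\le Cn/B^2\le n-2b$.

In instance $\pm$, the honest clients are the common group and $\mathcal P^\pm$, so the objective is $f^\pm$. The Byzantine clients report gradients of their own sample losses. The two instances therefore have the same distribution of transcripts.

*Heterogeneity.* The base losses have heterogeneity exactly $\|\nabla f^\pm-\nabla f^\circ\|^2/\varrho$. In case (b), the added terms affect only the $x$-coordinates, and they have heterogeneity at most
$$\frac Gk\|\nabla\tilde R\|^2\le\frac{B^2}8\|\nabla\tilde H\|^2.$$
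Apply $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ on those coordinates. Since $1-\kappa=\varrho B^2$, inequalities (17) and (19) give Assumption 2.3 in both cases.

*Information.* Call a round *revealing* if some sampled client has $\xi_i\ne0$. Let $J_t$ count the revealing rounds up to $t$. This process is independent of the hidden vectors.

Suppose a rescaled query has $r_j>1/2$ for all $j>J$. Near it, the only part of a sample loss that depends on $v_{J+1},\dots,v_N$ is the rescaled term $-\xi_i\gamma_JP_{J+1}$.

Consider an ideal run that answers round $t$ with $\gamma_j$ and $\tilde\gamma_j$ set to zero for $j>J_{t-1}$. Its transcript through round $t$ depends on the hidden vectors only through those with index at most $J_t$. A point is within distance $1/2$ of at most one basis vector. There are at most $nT$ queries and one output, so the probability that any of them comes that close to an unrevealed $v_j$ is at most $(nT+1)N/D=1/4$. Outside this event, the real and ideal runs agree, and the output has $\psi\ge1-J_T/N$.

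If $\mathbb EJ_T\le N/8$, Markov's inequality therefore gives $\psi\ge1/2$ at the output with probability at least $1/2$. At every point, $\frac12\sum_\pm(\partial_zf^\pm)^2\ge e^2$. Average over the hidden vectors and the sign, and use (18). Some instance then has error at least
$$e^2+C^{-1}LF^0\min\{1,1/(\kappa N)\}.\tag{20}$$

*Choosing $N$.* A round is revealing with probability at most $\min\{1,pn\theta\}$ in case (a), and at most $pk$ in case (b). Thus $\mathbb EJ_T\le N/8$ holds for each of the following choices:

- $N=\lceil8T\min\{1,pn\}\rceil$ in case (a).
- $N=\lceil\sqrt{8pnTLF^0/\sigma^2}\rceil$ in case (a), if $\sigma>0$.
- $N=\lceil8pkT\rceil$ in case (b).

Take the smallest available choice in (20), and use $1/\lceil s\rceil\ge\frac12\min\{1,1/s\}$ and $1/\kappa=(1-2\delta)/\lambda$. When $B$ is too small for case (b), the first choice already supplies the term $(1+B^2)/(pn)$ up to a constant. This proves the theorem. ∎
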